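# Charging Each Voter Separately: An Optimal Margin Bound for Voting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margin bounds usually summarize the complexity of the base classifiers by one number, such as the logarithm of the size of their class. In this paper, we give each base classifier its own *charge* and determine how the generalization error of a vote depends on the whole distribution of these charges. The answer is a single effective dimension. The resulting bound contains the best published bound for finite classes, and it can be smaller than that bound, or than its relative-entropy counterpart, by an unbounded factor. We prove a matching lower bound for every distribution of sufficiently large charges. At small error rates the two agree in their leading constant, up to an arbitrarily small relative change in the margin. Finally, we apply the bound to AdaBoost.

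## 1 Introduction

A voting classifier predicts with the sign of a weighted average $f=\sum_h a_hh$ of base classifiers from a class $\mathcal H$. Write $L$ for its generalization error and $\hat L$ for the fraction of the $m$ training examples whose margin $yf(x)$ is at most $\theta$. Schapire, Freund, Bartlett and Lee [15] showed that, with high probability,

$$L\le \hat L+O\left(\sqrt{\frac{\ln m\,\ln|\mathcal H|}{\theta^2m}}\right)$$

for all votes at once. Breiman [2] and Gao and Zhou [6] improved the bound for small $\hat L$. The best result of this kind is due to Larsen and Schalburg [13]. With probability $1-\delta$,

$$L\le \hat L+O\left(\sqrt{\hat L\,\frac{k\ln(e/\hat L)+\ln(1/\delta)}{m}}+\frac{k\ln(em/k)+\ln(1/\delta)}{m}\right),\tag{1}$$

where $k=\ln|\mathcal H|/\theta^2$. Over a wide range of parameters, this matches the lower bounds of Grønlund et al. [7, 8] up to a constant factor.

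These bounds treat every voter as though it were the most complex one available. To see what this costs, consider a vote over decision trees. Most of its weight is on small trees of description length $K$, but a fraction $2\theta$ is on large trees of description length $K/\theta^2$. The large trees cannot simply be discarded, since they have enough weight to overturn a margin of $\theta$. If $\hat L=0$, the available guarantees are as follows, up to logarithmic factors.

| Analysis | Generalization error |
|---|---|
| Size of the class [13] | $K/(\theta^4m)$ |
| Relative entropy of the weights [12] | $K/(\theta^3m)$ |
| Average Rademacher complexity [3] | $\sqrt{K/(\theta^2m)}$ |
| Theorem 1 below | $K/(\theta^2m)$ |

How, then, should the complexities of the voters be combined?

In this paper, we answer this question. Fix a prior $\pi$ on $\mathcal H$, which may be uniform, and charge voter $h$ about $\ln(a_h/\pi_h)$. On a sample of $k$ points, Occam's razor lets the empirical error of $h$ differ from its true error by an amount determined by its charge divided by $k$. We define the *effective dimension* of the vote as the largest $k$ for which these allowances, averaged with the weights $a_h$, are enough to use up the margin.

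We prove that (1) holds with this $k$, evaluated at margin $\theta/2$. More precisely, we show that $m$ times the relative entropy between $\hat L$ and $L$ is at most about $k\ln(1/L)+\ln(1/\delta)$. We also show that this value is attained when $L$ is small.

As in [15], the proof replaces the vote by a random committee. Our committee samples complex voters rarely and gives them a larger say when they appear. It decides by a likelihood-ratio test, whose coefficients come from the dual of the problem defining $k$.

In Section 2, we prove the upper and lower bounds. In Section 3, we apply the upper bound to AdaBoost. In Section 4, we discuss other weight-dependent bounds, and in Section 5 we list what remains open.

## 2 Generalization Error as a Function of Margins and Charges

Let $\mathcal H$ be a finite or countable class of functions from $X$ to $\{-1,+1\}$. Let $\pi$ be a strictly positive probability distribution on $\mathcal H$, chosen before the data are seen. The training set $S$ consists of $m$ independent examples from a distribution $\mathcal D$ on $X\times\{-1,+1\}$. A *vote* is a finitely supported probability vector $a$ on $\mathcal H$. With $f=\sum_ha_hh$, we put

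$$L=\mathbf P_{\mathcal D}[yf(x)\le0],\qquad \hat L=\mathbf P_S[yf(x)\le\theta].$$

We compare these two numbers using

$$\mathrm d(u\|v)=u\ln(u/v)-u+v .$$

The binary relative entropy is $\mathrm{kl}(u\|v)=\mathrm d(u\|v)+\mathrm d(1-u\|1-v)$. Both functions are nonnegative, jointly convex and lower semicontinuous, and

$$\frac{(u-v)^2}{2\max\{u,v\}}\le \mathrm d(u\|v)\le\frac{(u-v)^2}{v},\qquad \mathrm d(u\|v)\ge(\sqrt u-\sqrt v)^2.\tag{2}$$

The *charge* of a voter in the support of $a$ is

$$c_h=\max\{1,\ \ln(a_h/\pi_h)\}.$$

For $0<\theta<1$, call $k>0$ *admissible* if there are numbers $p_h,q_h\in[0,1]$ such that

$$k\,\mathrm{kl}(q_h\|p_h)\le c_h\ \text{ for all }h,\qquad \sum_ha_hp_h\le\frac{1-\theta}2,\qquad \sum_ha_hq_h\ge\frac12 .\tag{3}$$

Small values of $k$ are admissible, and large values are excluded by Pinsker's inequality. By compactness there is a largest admissible value. We call it the *effective dimension* $k_\theta(a)$. It depends only on the weights and the charges, and it is nondecreasing in the charges. Explicit estimates are given in Section 2.2.

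### 2.1 The upper bound

**Theorem 1** *For every $\eta\in(0,1/2]$ there is a constant $C$, depending only on $\eta$, with the following property. For all $\mathcal H,\pi,\mathcal D,m$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every vote $a$ and every $\theta\in(0,1)$ for which $\hat L<L$ satisfy*

$$m\,\mathrm d(\hat L\|L)\le(1+\eta)\left[\left(k_{(1-\eta)\theta}(a)+\frac C{\theta^2}\right)\ln\frac CL+\ln\frac1\delta\right].$$

The proof uses the following lemma. It says that a committee need only imitate the vote to within a small fraction of $L$, even when the gap $L-\hat L$ is far smaller than that. The observation that the approximation errors on $S$ and on $\mathcal D$ largely cancel is due to Larsen and Schalburg [13], who exploit it through Rademacher complexity. We use a sequence of growing committees instead, which preserves the leading constant.

**Lemma 2** *Let $P,\hat P$ be probability measures on a common space, and let $U,V$ be events with $L=P(U)>\hat L=\hat P(V^c)$. Let $0<\epsilon\le1/16$ and $\mathcal E\ge0$. Suppose that $B_0=\emptyset,B_1,B_2,\dots$ are events such that, for all $i\ge1$,*

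*(i) $P(U\setminus B_i)\le\epsilon^iL$ and $\hat P(V\cap B_i)\le\epsilon^iL$;*

*(ii) $\mathrm d(\hat P(E)\|P(E))\le i\mathcal E$ for $E=B_i\setminus B_{i-1}$ and for $E=B_{i-1}\setminus B_i$.*

*Then $(1-11\sqrt\epsilon)\,\mathrm d(\hat L\|L)\le\mathcal E$.*

**Proof:** Put $\Delta=L-\hat L$ and $e_i=\epsilon^iL$, and define

$$x_i=P(B_i)-\hat P(B_i)-\Delta,\qquad y_i=\max\{0,-x_i\},\qquad \mu_i=P(B_i\setminus U)+\hat P(V^c\setminus B_i).$$

Then $x_i=\mu_i-P(U\setminus B_i)-\hat P(V\cap B_i)\ge\mu_i-2e_i$. In particular, $y_i\le2e_i$, so $y_i\to0$.

We first bound $y_1$. Let $u=P(B_{i+1}\setminus B_i)$ and $v=\hat P(B_i\setminus B_{i+1})$. Splitting the first set according to $U$ and the second according to $V$ gives

$$u+v\le2e_i+\mu_{i+1}\le2e_i+2e_{i+1}+x_{i+1}.$$

By (ii) and (2), the increment $w=x_{i+1}-x_i$ satisfies

$$w\le\sqrt{2(i+1)\mathcal E}\,(\sqrt u+\sqrt v)\le2\sqrt{(i+1)\mathcal E(u+v)} .$$

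Suppose that $t=y_i-y_{i+1}$ is positive. Then $x_i=-y_i$ and $w\ge t$. With $b=2e_i+2e_{i+1}-y_i\ge0$, the last two displays give $w^2/(b+w)\le4(i+1)\mathcal E$. The left side increases with $w$, so the same bound holds with $t$ in place of $w$. Since $t\le y_i$, we obtain $t^2\le8(i+1)\mathcal E(e_i+e_{i+1})$. Summing over $i$,

$$y_1\le\sqrt{8(1+\epsilon)\mathcal EL}\,\sum_{i\ge1}\sqrt{(i+1)\epsilon^i}\le\frac{4\sqrt{(1+\epsilon)\epsilon\mathcal EL}}{1-\sqrt{3\epsilon/2}}\le6\sqrt{\epsilon\mathcal EL}.\tag{4}$$

Now let $\phi(\rho)=-\ln(1-\rho)-\rho$. For $0\le\rho<1$, we have $\phi(\rho)\le\rho^2/(2(1-\rho))$ and

$$\mathrm d(u\|v)\ge\rho(v-u)-u\phi(\rho)\qquad\text{for all }u,v\ge0 .$$

Write $d_0=\mathrm d(\hat L\|L)$, $r=\Delta/L$ and $\sigma=\sqrt\epsilon$. By (2), $Lr^2\le2d_0$. The function $\rho\mapsto\rho\Delta-\hat L\phi(\rho)$ is concave, vanishes at $0$, and equals $d_0$ at $r$. (If $\hat L=0$, its second term is absent.) Its value at $\rho=(1-\sigma)r$ is therefore at least $(1-\sigma)d_0$. At this point we also have $\epsilon L\phi(\rho)\le\sigma d_0$.

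Since $\hat P(B_1)\le\hat L+\epsilon L$, condition (ii) for $B_1$ and Equation (4) give

$$\mathcal E\ge\rho(\Delta-y_1)-(\hat L+\epsilon L)\phi(\rho)\ge(1-2\sigma)d_0-6\sigma\sqrt{2d_0\mathcal E}.$$

If $d_0\le\mathcal E$ there is nothing to prove. Otherwise the right side is at least $(1-11\sigma)d_0$. ∎

**Proof:** (of Theorem 1) All implicit constants depend only on $\eta$. Put $\sigma=\eta/50$ and $\epsilon=\sigma^2$. Given $a$ and $\theta$, let

$$\theta_1=(1-\eta)\theta,\qquad k=\lfloor k_{\theta_1}(a)\rfloor+1,\qquad n=\left\lceil\frac{16}{\eta\theta}\right\rceil,\qquad\zeta=\frac1n,\qquad j_h=\lfloor c_h\rfloor .$$

Thus $\eta\theta/17\le\zeta\le\eta\theta/16$.

*Step 1: a separating line.* Consider the subset of the plane

$$R=\sum_ha_h\{(p,q)\in[0,1]^2:\mathrm{kl}(q\|p)\le j_h/k\}.$$

It is compact and convex. Since $k$ is not admissible at margin $\theta_1$, it misses the quadrant $\{p\le(1-\theta_1)/2,\ q\ge1/2\}$. Hence there are $\lambda_1,\lambda_2\ge0$, not both zero, such that

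$$\lambda_1q-\lambda_2p\le\lambda_1/2-\lambda_2(1-\theta_1)/2\qquad\text{on }R.$$

The points $(0,0)$ and $(1,1)$ belong to $R$. Substituting them shows that $\lambda_1>0$ and $1/2\le\lambda_2/\lambda_1\le1/\eta$. Let $\beta$ be $\lambda_2/\lambda_1$ rounded up to a multiple of $\zeta$, and define

$$\psi(x)=\max\{q-\beta p:\mathrm{kl}(q\|p)\le x\},\qquad G=\frac12-\beta\,\frac{1-\theta}2 .$$

Rounding up does not increase $\psi$. It reduces $G$ by at most $\zeta/2$, while passing from $\theta_1$ to $\theta$ gains at least $\eta\theta/4\ge4\zeta$. Therefore

$$\sum_ha_h\psi(j_h/k)\le G-3\zeta.\tag{5}$$

*Step 2: the sampling rates.* For $0<s<\infty$, let

$$\chi(s)=\max_{0\le p\le1}\left\{\frac1s\ln(1-p+pe^s)-\beta p\right\},\tag{6}$$

and let $\chi(\infty)=1$. Maximizing over $q$ shows that $\chi(s)=\max_{p,q}\{q-\beta p-\mathrm{kl}(q\|p)/s\}$ for finite $s$. For $x>0$, the point $(1/2,1/2)$ is strictly feasible in the definition of $\psi(x)$. Lagrange duality therefore gives

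$$\psi(x)=\min_{0<s\le\infty}\{x/s+\chi(s)\}.$$

For each integer $j\ge1$, fix a minimizer $s(j)$ for $x=j/k$, and write $s_h=s(j_h)$.

Taking $p=1/2$ in (6) gives

$$\chi(s)\ge\frac{1-\beta}2+\frac1s\ln\cosh\frac s2\ge\frac{1-\beta}2+\frac{\min\{s,1\}}9,$$

and the final bound also holds for $s=\infty$. Since $G=(1-\beta)/2+\beta\theta/2$, any choice of the $s_h$ with $\sum_ha_h\chi(s_h)\le G$ satisfies

$$\sum_ha_h\min\{s_h,1\}\le5\beta\theta.\tag{7}$$

We make two adjustments to $s(j)$, neither of which increases $j/s(j)$.

First, values below $\zeta$ are raised to $\zeta$. By Hoeffding's lemma, $0\le\chi(s)-\max\{0,1-\beta\}\le s/8$, so this increases $\chi$ by at most $\zeta/8$.

Second, values above a constant $s_*\ge3$ are replaced by $\infty$. For such values, taking $p=1/s$ in (6) gives $1-\chi(s)\le(\ln s_*+\beta)/s_*$. By (7), the voters affected have total weight at most $5\beta\theta$. So we can choose $s_*=O(1)$ such that $\sum_ha_h\chi(s_h)$ increases by at most $\zeta$.

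After these adjustments, (5) yields

$$g:=G-\sum_ha_h\chi(s_h)\ \ge\ \zeta+\frac1k\sum_h\frac{a_hj_h}{s_h}.\tag{8}$$

Also $g\le1/2$, and (7) still applies, so

$$\sum_{h:\,s_h<\infty}a_hs_h\le5\beta s_*\theta=O(g).\tag{9}$$

*Step 3: the committee.* For an example $z=(x,y)$, let $\ell_h(z)$ be $1$ if $h(x)\ne y$ and $0$ otherwise. Let $\bar\ell(z)=\sum_ha_h\ell_h(z)=(1-yf(x))/2$, and define

$$U=\{\bar\ell\ge1/2\},\qquad V=\{\bar\ell<(1-\theta)/2\}.$$

Then $L=\mathbf P_{\mathcal D}[U]$ and $\hat L=\mathbf P_S[V^c]$.

If $s_h<\infty$, let $p_h^*$ be the maximizer in (6) for $s=s_h$, and give $h$ the score

$$t_h(z)=s_h\ell_h(z)-\ln(1-p_h^*+p_h^*e^{s_h}).$$

Then $|t_h|\le s_h$, and

$$\frac{t_h}{s_h}=\ell_h-\beta p_h^*-\chi(s_h),\qquad
\frac{e^{t_h}-1}{s_h}=\frac{(\ell_h-p_h^*)(e^{s_h}-1)}{s_h(1-p_h^*+p_h^*e^{s_h})}\le\beta(\ell_h-p_h^*).\tag{10}$$

The inequality is the first-order optimality condition for $p_h^*$. If $s_h=\infty$, put $p_h^*=0$. Such a voter is never sampled, and it satisfies $\ell_h-\beta p_h^*-\chi(s_h)\le0\le\beta(\ell_h-p_h^*)$.

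Let $N$ be a positive integer, chosen below. The committee contains a Poisson number of copies of each $h$, with mean $Na_h/s_h$, independently over $h$. Let $T(z)$ be the sum of the scores of its members, and put

$$A=N\beta\left(\frac{1-\theta}2-\sum_ha_hp_h^*\right).$$

Summing (10) with weights $Na_h$, we find that

$$\ln\mathbf E\,e^{T(z)}\le A\quad(z\in V),\qquad\qquad \mathbf E\,T(z)\ge A+Ng\quad(z\in U).$$

For $0<\lambda\le1/s_*$, the Poisson moment generating function and (9) give

$$\ln\mathbf E\,e^{-\lambda(T-\mathbf ET)}\le\lambda^2N\sum_{h:\,s_h<\infty}a_hs_h=O(\lambda^2Ng).$$

Fix $\lambda$, depending only on $\eta$, so that this is at most $\lambda\sigma Ng$. Define $C_1$ by $\ln C_1=1+(1+1/\lambda)\ln(1/\epsilon)$, and set

$$N=\left\lceil\frac{\ln(C_1/L)}{(1-\sigma)g}\right\rceil,\qquad r=\left\lceil A+\ln\frac1{\epsilon L}\right\rceil .$$

Draw independent committees with total scores $T_1,T_2,\dots$. Let $B_0=\emptyset$ and $B_i=\{z:T_1(z)+\dots+T_i(z)\ge ir\}$ for $i\ge1$. By Markov's inequality,

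$$\begin{aligned}
\mathbf P[z\in B_i]&\le e^{i(A-r)}\le(\epsilon L)^i&&(z\in V),\\
\mathbf P[z\notin B_i]&\le e^{i\lambda(r-A-(1-\sigma)Ng)}\le\epsilon^i&&(z\in U).
\end{aligned}\tag{11}$$

*Step 4: the committees generalize.* Record each member of a committee as the pair $(h,j_h)$. The sets $B_i$ are then determined by the committees and the integer vector $\omega=(k,n,n\beta,N,r)$, without further reference to $a$ or $\theta$.

Let $Q$ be the law of one committee. Define a reference law $\Pi_\omega$ under which the pairs $(h,j)$, $j\ge1$, have independent Poisson multiplicities with means $N\pi_he^{-\sigma j}/s(j)$. These means sum to at most $N/(\sigma\zeta)$. The relative entropy between Poisson laws with means $u$ and $v$ is $\mathrm d(u\|v)$. Using $\ln(a_h/\pi_h)-1\le j_h$ and (8), we get

$$\mathrm{KL}(Q\|\Pi_\omega)\le(1+\sigma)N\sum_h\frac{a_hj_h}{s_h}+\frac N{\sigma\zeta}\le Ng\left((1+\sigma)k+\frac1{\sigma\zeta^2}\right).\tag{12}$$

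We now use the standard PAC-Bayesian argument [14, 16]. For a fixed set $E$ of examples, let $Y(E)=m\,\mathrm d(\mathbf P_S[E]\,\|\,\mathbf P_{\mathcal D}[E])$. The Chernoff bound gives $\mathbf P[Y(E)>x]\le2e^{-x}$, and hence $\mathbf E\,e^{(1-\sigma)Y(E)}\le2/\sigma$.

Give $\omega$ the weight

$$W(\omega)=\prod_{l=1}^5\frac1{2(|\omega_l|+1)(|\omega_l|+2)}.$$

These weights sum to at most one. By Markov's inequality and a union bound, with probability at least $1-\delta$ over $S$,

$$\mathbf E_{\Pi_\omega^{\otimes i}}\,e^{(1-\sigma)Y(E)}\le\frac{2^{i+2}}{\sigma\delta W(\omega)}$$

for all $\omega$, all $i\ge1$, and both $E=B_i\setminus B_{i-1}$ and $E=B_{i-1}\setminus B_i$. This event does not depend on $a$ or $\theta$, and we assume from now on that it occurs.

Let $P$ be the joint law of an example from $\mathcal D$ and an independent sequence of committees from $Q$. Define $\hat P$ in the same way, with the example drawn uniformly from $S$. The change-of-measure inequality $\mathbf E_QF\le\mathrm{KL}(Q\|\Pi)+\ln\mathbf E_\Pi e^F$ and the joint convexity of $\mathrm d$ give condition (ii) of Lemma 2, with

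$$(1-\sigma)m\,\mathcal E=\mathrm{KL}(Q\|\Pi_\omega)+\ln\frac8{\sigma\delta W(\omega)} .$$

Condition (i) follows from (11).

It remains to collect terms. We have $Ng\le\ln(eC_1/L)/(1-\sigma)$. The last four coordinates of $\omega$ are $O(\theta^{-1}\ln(e/L))$ in absolute value, so

$$\ln(1/W(\omega))\le\sigma k+O(\theta^{-2}\ln(e/L)).$$

Lemma 2 and (12) now give

$$m\,\mathrm d(\hat L\|L)\le\frac{1+2\sigma}{(1-\sigma)^2(1-11\sigma)}\left[\left(k_{\theta_1}(a)+O(\theta^{-2})\right)\ln\frac{eC_1}L+\ln\frac1\delta\right].$$

The leading fraction is at most $1+\eta$. ∎

### 2.2 Discussion of the bound

To evaluate the bound, let

$$\kappa(\theta)=\mathrm{kl}\left(\tfrac12\,\big\|\,\tfrac{1-\theta}2\right)=\tfrac12\ln\frac1{1-\theta^2},\qquad \bar c=\Bigl(\sum_ha_h\sqrt{c_h}\Bigr)^2 .$$

**Lemma 3** *The effective dimension $k=k_\theta(a)$ satisfies*

$$\frac{\min_hc_h}{\kappa(\theta)}\le k\le\frac{\sum_ha_hc_h}{\kappa(\theta)}\tag{13}$$

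*and*

$$\sum_ha_h\sqrt{1-e^{-2c_h/k}}\ \le\ \theta\ \le\ \sum_ha_h\min\left\{2,\sqrt{2c_h/k}\right\}.\tag{14}$$

*In particular, $k_\theta(a)\le2\bar c/\theta^2$.*

**Proof:** For the left side of (13), take $q_h=1/2$ and $p_h=(1-\theta)/2$. For the right side, average the constraints in (3) and use the convexity and monotonicity of $\mathrm{kl}$.

The right side of (14) follows from Pinsker's inequality, which gives $2(q_h-p_h)\le\sqrt{2c_h/k}$. For the left side, note that $q_h=1/2$ and $p_h=(1-\sqrt{1-e^{-2c_h/k}})/2$ satisfy $k\,\mathrm{kl}(q_h\|p_h)=c_h$. If the sum on the left exceeded $\theta$, a slightly larger $k$ would be admissible. ∎

By (14), $k_\theta(a)$ is asymptotic to $2\bar c/\theta^2$ when $\theta^2\max_hc_h/\bar c\to0$. Thus it is the *square roots* of the charges that are averaged. Outside this range the contribution of a voter saturates, since no voter can move the margin by more than twice its weight.

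**Corollary 4** *With probability at least $1-\delta$, Equation (1) holds, with an absolute constant, for every vote $a$, every $\theta\in(0,1)$, and every $k$ with $k_{\theta/2}(a)\le k\le m$. In particular, one may take $k=8\bar c/\theta^2$ whenever this is at most $m$.*

**Proof:** We may assume that $L>\hat L$ and $L>k/m$. By (13), $k\ge1/\theta^2$. Theorem 1 with $\eta=1/2$ therefore gives $\mathrm d(\hat L\|L)\le\mathcal E$, where

$$\mathcal E=O\left(\frac{k\ln(e/L)+\ln(1/\delta)}m\right).$$

By (2), $L-\hat L\le\sqrt{2\hat L\mathcal E}+2\mathcal E$. Bound $\ln(e/L)$ by $\ln(e/\hat L)$ in the first term and by $\ln(em/k)$ in the second. ∎

For finite $\mathcal H$ and uniform $\pi$, we have $\bar c\le\max\{1,\ln|\mathcal H|\}$. So Corollary 4 contains the bound of Larsen and Schalburg, and hence that of Schapire et al. For any prior, Jensen's inequality and $a_h\ln(\pi_h/a_h)\le\pi_h/e$ give

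$$\bar c\le\sum_ha_hc_h\le\mathrm{KL}(a\|\pi)+2 .$$

Both comparisons can be loose by an unbounded factor, even for the uniform prior. Let $|\mathcal H|=n$. Spread weight $1/\sqrt{\ln n}$ evenly over $\sqrt n$ of the voters, and spread the rest evenly over all of $\mathcal H$. Then $\mathrm{KL}(a\|\pi)$ is of order $\sqrt{\ln n}$, whereas $\bar c=O(1)$. In the example of the introduction, $\bar c\le9K$.

### 2.3 A matching lower bound

We next show that the charges cannot be combined in a better way. A *profile* is a list of pairs $(w_j,K_j)$, $j=1,\dots,J$, with positive weights $w_j$ summing to one. Its effective dimension is defined by (3), with weights $w_j$ and charges $K_j$. Given a partition of $\mathcal H$ into $\mathcal H_1,\dots,\mathcal H_J$, we say that a vote *obeys* the profile if it puts weight $w_j$ on $\mathcal H_j$ and its charges there are at most $K_j$.

**Theorem 5** *For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $0<(1+\eta)\theta\le1-\eta$. Take any profile with all $K_j\ge C$, and let $k$ be its effective dimension at margin $(1+\eta)\theta$. Suppose that $0\le\tau<L\le1/C$, that $0<\delta\le1/2$, and that*

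$$1\le m\,\mathrm d(\tau\|L)\le(1-\eta)\left[k\ln\frac1L+\ln\frac1\delta\right].$$

*Then there are a distribution $\mathcal D$ and a finite partitioned class $\mathcal H$, with the uniform prior, such that with probability at least $\delta$ some vote obeying the profile has $\hat L\le\tau$ and generalization error $L$.*

*If also $K_j\ge C\ln(\theta^{-1}\ln(Jk/L))$ for all $j$, the same conclusion holds with $|\mathcal H_j|\le e^{K_j}$, for the prior that spreads mass $w_j$ uniformly over $\mathcal H_j$.*

By (13), the term $C/\theta^2$ in Theorem 1 is negligible when the charges are large and $\theta$ is bounded away from one. So for every such profile and for small $L$, the two theorems match up to factors of $1\pm\eta$ in the sample size and the margin. This is true for every ratio $\tau/L$ and every confidence level. The second part of Theorem 5 shows that nothing better is possible even if the charges are replaced by the logarithms of the class sizes.

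As in [7, 8], the bad vote errs on the points that are most underrepresented in the sample. We need a sharp estimate of how underrepresented they are, which is proved in Appendix A.

**Lemma 6** *For every $\eta\in(0,1/2]$ there is a constant $C$ with the following property. Let $n\ge C$ be an integer, let $0\le\tau<L\le1/C$ and $0<\delta\le1/2$, and suppose that*

$$1\le m\,\mathrm d(\tau\|L)\le(1-\eta/2)\,[\,n\ln(1/L)+\ln(1/\delta)\,].$$

*Consider a distribution with $n\lfloor1/L\rfloor$ atoms, called cells, of mass $L/n$ each. With probability at least $3\delta/2$, some $n$ cells together contain at most $\tau m$ of $m$ independent draws.*

**Proof:** (of Theorem 5) Let $n=\lfloor(1-\eta/4)k\rfloor$ and $\zeta=\eta\theta/16$. In the permitted range, $\kappa((1+\eta)\theta)$ is at most $\theta^2$ times a constant depending on $\eta$. So by (13), we can make $n\zeta^2$ as large as we wish by increasing $C$. In particular, $n\ge(1-\eta/2)k$, and the hypotheses of Lemma 6 hold.

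Let $X$ consist of the cells of that lemma and one further point carrying the remaining mass. All labels are $+1$.

Choose $p_j,q_j$ satisfying (3) at margin $(1+\eta)\theta$. Replace each pair by $(1-4\zeta)(p_j,q_j)+4\zeta(1,1)$, which by convexity does not increase $\mathrm{kl}$. Then

$$n\,\mathrm{kl}(q_j\|p_j)\le(1-\eta/4)K_j,\qquad\sum_jw_jq_j\ge\frac12+2\zeta,\qquad\sum_jw_jp_j\le\frac{1-\theta}2-4\zeta .$$

Let $\pi_j$ be the law of a classifier that errs independently with probability $p_j$ at each point of $X$, and let $\mathcal H_j$ be its support. We treat classifiers from different $\mathcal H_j$ as distinct, and likewise the copies introduced below. They can be made distinct as functions by adding points of probability zero. Put $\pi=\sum_jw_j\pi_j$.

For a set $Z$ of $n$ cells, let $A_{j,Z}$ be the event that a classifier errs on at least $(q_j-\zeta)n$ points of $Z$. If the error probability on $Z$ were $q_j$, this event would have probability at least $1-1/(4n\zeta^2)\ge1-\eta/16$, by Chebyshev's inequality. The data-processing inequality therefore gives

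$$(1-\eta/16)\ln\frac1{\pi_j(A_{j,Z})}\le n\,\mathrm{kl}(q_j\|p_j)+\ln2 .$$

For $C$ large, it follows that

$$\pi_j(A_{j,Z})\ge e^{-(1-\eta/8)K_j}\ge e^{1-K_j}.\tag{15}$$

Consider the vote $a=\sum_jw_j\,\pi_j(\,\cdot\mid A_{j,Z})$. By symmetry, the weight of the erring voters is at least $1/2+\zeta$ at each point of $Z$. By independence, it is at most $(1-\theta)/2-4\zeta$ at every other point. So this vote has generalization error $L$, and $\hat L=\mathbf P_S[Z]$. Take $Z$ to be the $n$ least occupied cells. By Lemma 6, $\hat L\le\tau$ with probability at least $3\delta/2$.

By (15), $a_h/\pi_h\le e^{K_j-1}$ on $\mathcal H_j$. To make the prior uniform, choose a rational distribution $\pi'\ge\pi/e$. Replace each $h$ by a number of copies proportional to $\pi'_h$, and divide its voting weight equally among them. The charges on $\mathcal H_j$ are then at most $K_j$, which proves the first claim.

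For the second claim, let $\mathcal H_j$ instead consist of $\lfloor e^{K_j}\rfloor$ independent draws from $\pi_j$. Spread the voting weight $w_j$ uniformly over the draws that lie in $A_{j,Z}$. The charges on $\mathcal H_j$ are again at most $K_j$.

Fix $Z$, and let $R=\frac14\exp(\eta\min_jK_j/8)$. By (15) and the Chernoff bound, at least $R$ draws lie in $A_{j,Z}$, except with probability $e^{-R/4}$. Given their number, these draws are independent with law $\pi_j(\,\cdot\mid A_{j,Z})$. By Hoeffding's inequality, their error rate is within $\zeta$ of its mean for every $j$ and every point, with total failure probability at most

$$J\left(e^{-R/4}+2(n/L+1)e^{-2R\zeta^2}\right).$$

The additional hypothesis makes this at most $1/10$. Outside the failure event, the vote still has margin at most $0$ on $Z$ and greater than $\theta$ elsewhere. The draws are independent of $S$, so some fixed outcome of them succeeds with probability at least $(9/10)(3\delta/2)\ge\delta$ over $S$. ∎

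## 3 The Effect of Boosting on the Effective Dimension

We now apply Corollary 4 to AdaBoost [5]. On round $t$, the algorithm obtains a classifier $h_t$ with weighted error $1/2-\gamma_t$, where $0<\gamma_t<1/2$. It gives this classifier a weight proportional to

$$\alpha_t=\frac12\ln\frac{1+2\gamma_t}{1-2\gamma_t}.$$

Let $K_t=\max\{1,\ln(1/\pi_{h_t})\}$ be the description length of $h_t$. No upper limit on $K_t$ needs to be fixed in advance.

**Theorem 7** *With probability at least $1-\delta$, the following holds for every run of AdaBoost with $\sum_t\gamma_t^2>\ln m$. If*

$$k=8\left(\frac{\sum_t\alpha_t\sqrt{K_t}}{\sum_t\gamma_t^2}\right)^2$$

*is at most $m$, then the combined classifier has*

$$L=O\left(\frac{k\ln(em/k)+\ln(1/\delta)}m\right).$$

*If every $\gamma_t\le1/4$, then $k\le40\sum_tK_t\big/\sum_t\gamma_t^2$.*

**Proof:** Theorem 5 of [15] states that $\hat L\le\prod_te^{\theta\alpha_t}\sqrt{1-4\gamma_t^2}$ for every $\theta\ge0$. Take $\theta=\sum_t\gamma_t^2/\sum_t\alpha_t$. Then $\hat L\le\exp(-\sum_t\gamma_t^2)<1/m$, so $\hat L=0$. The charge of $h_t$ is at most $K_t$, so $8\bar c/\theta^2\le k$ and Corollary 4 applies. The last claim follows from $\alpha_t\le2.2\gamma_t$ and the Cauchy–Schwarz inequality. ∎

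For edges up to $1/4$, the effective dimension is thus $O(\max_tK_t/\gamma_t^2)$. The usual analysis pairs the largest description length with the smallest edge, even if they occur on different rounds. Here a complex base classifier does no harm as long as its own edge is correspondingly large.

## 4 Relation to Other Weight-dependent Bounds

Langford, Seeger and Megiddo [12] replaced $\ln|\mathcal H|$ by $\mathrm{KL}(a\|\pi)$, by applying the PAC-Bayes theorem to the committees of [15]. Their complexity term is of order $\theta^{-2}\mathrm{KL}(a\|\pi)\ln m$. Step 4 of our proof follows their plan. The gain comes from sampling at unequal rates, and from the asymmetric test of Step 3, which is modeled on the Chernoff–Stein lemma [4]. Theorems 1 and 5 show that the relative entropy, which is essentially the mean of the charges, does not determine how much a vote can overfit.

The idea of averaging square roots of complexities is due to Cortes, Mohri and Syed [3]. Their bound contains the weighted average of the Rademacher complexities of the voters' classes, divided by $\theta$. It decays as $1/\sqrt m$ even when $\hat L=0$. One can obtain a fast rate by inserting such a Rademacher estimate into the general margin theorem of Srebro, Sridharan and Tewari [17], at the cost of a factor $\ln^3m$ in the complexity term. Theorem 1 has only the logarithm that Theorem 5 shows to be necessary. It also identifies the exact rule (3), of which the square-root average is the small-margin limit.

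Koltchinskii and Panchenko [11] exploit sparsity of the weights and clustering of the voters, and Biggs, Zantedeschi and Guedj [1] perturb the weights by Dirichlet noise. These bounds use information that a profile does not record, and we do not claim to subsume them.

## 5 Open Problems

Our upper bound holds at all error rates, but we have shown its leading constant to be optimal only when the error is small. What is the exact bound when $L$ is a constant?

Our results cover countable classes, including those of infinite VC-dimension, such as decision trees of unlimited size. They do not improve the bounds of Høgsgaard and Larsen [10] and Høgsgaard [9] for a single class of finite VC-dimension. It would be interesting to find the counterpart of (3), with its exact constant, when each voter is charged by the VC-dimension of its class.

## References

[1] F. Biggs, V. Zantedeschi, and B. Guedj. On margins and generalisation for voting classifiers. In *Advances in Neural Information Processing Systems 35*, 2022.

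[2] L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 11(7):1493–1517, 1999.

[3] C. Cortes, M. Mohri, and U. Syed. Deep boosting. In *International Conference on Machine Learning*, 2014.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[5] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55(1):119–139, 1997.

[6] W. Gao and Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artificial Intelligence*, 203:1–18, 2013.

[7] A. Grønlund, L. Kamma, and K. G. Larsen. Margins are insufficient for explaining gradient boosting. In *Advances in Neural Information Processing Systems 33*, 2020.

[8] A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. In *Advances in Neural Information Processing Systems 32*, 2019.

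[9] M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.

[10] M. M. Høgsgaard and K. G. Larsen. Improved margin generalization bounds for voting classifiers. In *Conference on Learning Theory*, pages 2822–2855, 2025.

[11] V. Koltchinskii and D. Panchenko. Complexities of convex combinations and bounding the generalization error in classification. *Annals of Statistics*, 33(4):1455–1496, 2005.

[12] J. Langford, M. Seeger, and N. Megiddo. An improved predictive accuracy bound for averaging classifiers. In *International Conference on Machine Learning*, pages 290–297, 2001.

[13] K. G. Larsen and N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025.

[14] D. A. McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory*, 1999.

[15] R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *Annals of Statistics*, 26(5):1651–1686, 1998.

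[16] M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. *Journal of Machine Learning Research*, 3:233–269, 2002.

[17] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems 23*, 2010.

## A The Least Occupied Cells

In this appendix, we prove Lemma 6. Write $P_\lambda$ for the Poisson law with mean $\lambda$. We first show that there is an absolute constant $c_0>0$ such that, for $0\le t\le\lambda$ and $d=\mathrm d(t\|\lambda)$,

$$P_\lambda([0,t])\ge c_0\,e^{-d-4\sqrt d}.\tag{16}$$

For $t=0$, the left side is $e^{-d}$. For $t>0$, let $I=[t-2\sqrt t,\,t]$. The probability $P_t(I)$ is bounded away from zero. For large $t$ this follows from the central limit theorem, and for bounded $t$ it holds because $\lfloor t\rfloor\in I$. For a nonnegative integer $i\in I$,

$$\frac{P_\lambda(i)}{P_t(i)}=e^{-d}\left(\frac\lambda t\right)^{i-t}\ge\exp\left(-d-2\sqrt t\ln\frac\lambda t\right).$$

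By (2), $\sqrt t\ln(\lambda/t)\le2(\sqrt\lambda-\sqrt t)\le2\sqrt d$. This proves (16).

Now put $d_0=\mathrm d(\tau\|L)$, $r=1-\tau/L$, $b=\lfloor1/L\rfloor$ and $\sigma=\eta/32$. By (2), $Lr^2/2\le d_0\le Lr^2$.

Take the first $M$ terms of an infinite sequence of draws, where $M$ is an independent Poisson variable with mean $m(1+\sigma r)$. The cell counts are then independent and Poisson with mean $\lambda=m(1+\sigma r)L/n$. Call a cell *light* if its count is at most $t=m\tau/n$, and let $\rho$ be the probability that a given cell is light.

The derivative of $\mathrm d(\tau\|\cdot)$ on $[L,(1+\sigma r)L]$ is at most $2r$. Hence

$$\mathrm d(t\|\lambda)\le\frac mn\,(d_0+2\sigma Lr^2)\le(1+\eta/8)\frac{md_0}n .$$

By (16) and the hypothesis on $md_0$, there is a $c_1>0$ depending only on $\eta$ such that

$$\rho\ge c_1e^{-(1+\eta/4)md_0/n}\ge c_1L^{1-\eta/4}\delta^{1/n}.$$

Let $\delta'=\max\{\delta,e^{-2md_0}\}$, so that $\delta'\le1/2$. Since $b\ge1/(2L)$, the two lower bounds on $\rho$ give $b\rho\ge6(\delta')^{1/n}$ when $C$ is large.

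We claim that there are at least $n$ light cells with probability at least $1.8\,\delta'$. If $b\rho\ge2$, the number of light cells is binomial with mean at least $2n$. By Chebyshev's inequality, it is at least $n$ with probability at least $1-2/n\ge0.9$. If $b\rho<2$, divide the cells into $n$ groups of size $b$. Every group contains a light cell with probability at least

$$(1-e^{-b\rho})^n\ge(b\rho/3)^n\ge2\delta' .$$

This proves the claim.

Finally, the Chernoff bound gives

$$\mathbf P[M<m]\le e^{-m\sigma^2r^2/4}\le e^{-\sigma^2md_0/(4L)}\le0.3\,\delta'$$

when $C$ is large, because $md_0\ge1$. So with probability at least $1.5\,\delta'\ge3\delta/2$, we have $M\ge m$ and there are $n$ light cells. These cells contain at most $nt=\tau m$ of the first $m$ draws. ∎
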